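# Inference without sparsity via the Constrained Lasso: a normal approximation with error $d/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Constrained Lasso (CLasso) of Yang (2017) is the limit obtained by repeating the de-sparsifying correction of the Lasso. In this paper, we ask what its distribution is when the Lasso fit of the nuisance is not even consistent. We assume that the $d$ covariates of interest have a known Gaussian law given the remaining ones. The remaining design and its coefficients are arbitrary, apart from two scale bounds and the requirement that the Lasso leave a fixed fraction of the degrees of freedom unused. We show that the studentized CLasso is within $Cd/n$ of $\mathcal N(0,I_d)$ in total variation. This is the exact order for least squares with no nuisance at all. Hence a single coefficient has Wald intervals with coverage error $O(1/n)$, and any block of $o(n)$ coefficients is jointly asymptotically normal. We also show that the median bias is exponentially small, and we identify the contraction factor of the iterative algorithm.

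## 1 Introduction

Inference on coefficients of a high-dimensional linear model is usually based on a one-step correction of the Lasso [23, 20, 10]. Its standard theory requires the sparsity $s$ to satisfy $s\log p=o(\sqrt n)$. A restriction of this kind is unavoidable when the law of the covariates is unknown [5].

More is possible for Gaussian designs with known covariance. Bellec and Zhang [3] showed that a degrees-of-freedom adjustment extends normality to $s\log(p/s)=o(n)$, and that the adjustment is needed beyond roughly $s=n^{2/3}$. When $s$, $p$ and $n$ are comparable, the adjusted estimator is asymptotically normal for most directions [4] and on average over coordinates [6]. The latter paper also gives a leave-one-out interval for a single coordinate. For growing blocks of coefficients, the available $\chi^2$ approximations again assume sparsity [14, 11]. So does the work on higher-order accuracy and higher-order corrections [8, 7].

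Yang [22] proposed repeating the correction until it stops moving, and called the limit the Constrained Lasso. His analysis gives the limit and the first iterate the same error rate $s\log p/\sqrt n$, so that any gain lies in the constant. We ask what the limit does outside the range of this analysis. *How far from normal is the CLasso when the nuisance cannot be estimated consistently?*

When the conditional law of the covariates of interest is known and Gaussian, the answer is that the nuisance does not affect the order of the error. A simple studentization of the CLasso is within $Cd/n$ of a standard normal vector in total variation, and the rate is sharp. No sparsity, restricted eigenvalue condition or bound on $p$ is assumed. For $d=1$ the error is $O(1/n)$, so the usual Berry–Esseen term of order $n^{-1/2}$ is absent. To our knowledge, neither this accuracy nor normality in total variation for all $d=o(n)$ was known for a Lasso-based estimator with an inconsistent nuisance fit. Unlike [22], we do not cover residualization by the node-wise Lasso.

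The proof computes the density of the estimator by the Kac–Rice formula. This use of the formula goes back at least to Skovgaard [18], and Asgari, Montanari and Saeed [1] apply it to high-dimensional risk minimization on the exponential scale. We need it to relative accuracy $d/n$. We obtain this from a nonlinear Gaussian change of variables of the type studied by Ramer [16]. The shift is modelled on the Onsager term of approximate message passing [9].

Section 2 defines the estimator and shows that it is well posed. Section 3 states the distribution theory and the convergence result, and Section 4 gives examples of the assumptions. Proofs are in Section 5, and Section 6 is a discussion.

## 2 The studentized Constrained Lasso

### 2.1 Motivation

We observe
$$Y=X\theta^*+Z\gamma^*+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times d}$, $Z\in\mathbb R^{n\times p}$ and $1\le d<n$. The noise level $\sigma$ is unknown. The matrix $Z$ is fixed; for a random $Z$, all statements are conditional on it. We write $\|\cdot\|$ for the Euclidean and operator norms.

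**Assumption D.** For a known $\alpha\in\mathbb R^{p\times d}$ and a known positive definite $\Omega$, the rows of $\widetilde X=X-Z\alpha$ are i.i.d. $\mathcal N(0,\Omega^{-1})$ and independent of $w$.

Gaussian designs with known covariance satisfy this assumption. Fix $\lambda>0$. For each $\theta$, let
$$\gamma_\theta\in\arg\min_\gamma\Big\{\frac1{2n}\|Y-X\theta-Z\gamma\|^2+\lambda\|\gamma\|_1\Big\},\qquad R_\theta=Y-X\theta-Z\gamma_\theta .$$
The residual $R_\theta$ is unique. Let $s_\theta$ be the rank of the set of columns $Z_j$ with $|Z_j^\top R_\theta|=n\lambda$. This is the usual estimate of the degrees of freedom of the Lasso [19]. The CLasso equation of [22] is
$$\widetilde X^\top R_\theta=0.\tag{1}$$

Here is a heuristic reason to expect more from a root of (1) than from a one-step estimator. The left side of (1) is piecewise affine, with slope close to $-(n-s_\theta)\Omega^{-1}$. The de-sparsifying step takes the slope to be $-\widetilde X^\top X\approx-n\Omega^{-1}$, and so it leaves a fraction $s_\theta/n$ of the initial error. A root involves neither an initial error nor a guessed slope. The degrees of freedom should then enter only through the standard error.

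### 2.2 Methods

The remaining assumption concerns the Lasso of $Z\gamma^*+w$ on $Z$, and the strength of the dependence between $X$ and $Z$.

**Assumption S.** For constants $\epsilon\in(0,1/2)$ and $L\ge1$,
$$\bar s:=\mathbb E\,s_{\theta^*}\le(1-2\epsilon)n,\qquad \mathbb E\|R_{\theta^*}\|^2\le L\sigma^2n,\qquad\|Z\alpha\Omega^{1/2}\|^2\le Ln .$$

Equation (1) has finitely many solutions almost surely (Lemma 8). Among those with $s_\theta\le(1-\epsilon)n$, let $\widehat\theta$ have the smallest $\|R_\theta\|$, with ties broken lexicographically. Define
$$\widehat{\rm se}=\frac{\|R_{\widehat\theta}\|}{n-d-s_{\widehat\theta}},\qquad T=\frac{\Omega^{-1/2}(\widehat\theta-\theta^*)}{\widehat{\rm se}} .$$
If there is no such solution, set $\widehat\theta=T=0$. Write $|v|_\Omega=\|\Omega^{-1/2}v\|/\sigma$.

**Theorem 1.** *Suppose Assumptions D and S hold, and let $\eta>0$. There are $c,C,r_*>0$, depending only on $(\epsilon,L,\eta)$, such that for $d\le cn$ the following hold with probability at least $1-Ce^{-cn}$.*

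*(a) Equation (1) has exactly one solution with $s_\theta\le(1-\epsilon)n$ and $\|R_\theta\|^2\le4L\sigma^2n$, namely $\widehat\theta$. It is also the only solution with $|\theta-\theta^*|_\Omega\le r_*$.*

*(b) $|s_{\widehat\theta}-\bar s|\le\eta n$ and $\big|\|R_{\widehat\theta}\|-\mathbb E\|R_{\theta^*}\|\big|\le\eta\sigma\sqrt n$.*

### 2.3 The iterative algorithm and related procedures

With a constant penalty level, the algorithm of [22] is
$$\theta^{t}=(\widetilde X^\top X)^{-1}\widetilde X^\top(Y-Z\gamma^{t-1}),\qquad\gamma^t=\gamma_{\theta^t},\qquad t\ge1.\tag{2}$$
When $\gamma^0$ comes from the ordinary Lasso, $\theta^1$ is a de-sparsified Lasso estimator.

Under Assumption D, the vector $\Omega^{1/2}\widetilde X^\top R_{\theta^*}/\|R_{\theta^*}\|$ is exactly standard normal, because $R_{\theta^*}$ is independent of $\widetilde X$. This fact underlies the distilled conditional randomization test [13] and the exact test in [6]. Shah and Bühlmann [17] invert a similar statistic to obtain confidence sets. Exact but implicit confidence sets are therefore already available, and the CLasso is the point at which their test statistic vanishes. Our results concern that point itself. There the residual depends on $\widetilde X$, and $s_\theta$ is a discontinuous function of the data.

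## 3 Theory

### 3.1 Normal approximation

**Theorem 2.** *Suppose Assumptions D and S hold, and let $\xi\sim\mathcal N(0,I_d)$. There is a constant $C$, depending only on $(\epsilon,L)$, such that*
$$\sup_{A\ \mathrm{Borel}}\big|\mathbb P(T\in A)-\mathbb P(\xi\in A)\big|\le C\,\frac dn .\tag{3}$$

Both the numerator and the denominator of $\widehat{\rm se}$ can have relative fluctuations of order $n^{-1/2}$, and they are correlated with $\widehat\theta$. The bound (3) holds because their first-order effects on the density cancel against the Jacobian of (1). The rate cannot be improved, even when there is no nuisance.

**Proposition 3.** *Suppose Assumption D holds with $Z=0$, so that $\widehat\theta$ is the least squares estimator. There are absolute constants $c,n_0>0$ such that the left side of (3) is at least $cd/n$ whenever $n\ge n_0$ and $d\le n/2$.*

### 3.2 Bias and efficiency

Equation (1) was introduced as a zero-bias constraint. In the sense of the median, this description is almost exact.

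**Corollary 4.** *Under Assumptions D and S with $d=1$, we have $|\mathbb P(\widehat\theta>\theta^*)-1/2|\le Ce^{-cn}$, where $c,C$ depend only on $(\epsilon,L)$.*

The quality of the nuisance fit appears in the standard error. If $d=o(n)$, Theorem 1(b) and the bounds (5) below give
$$\widehat{\rm se}=(1+o_P(1))\,\frac{\mathbb E\|R_{\theta^*}\|}{n-\bar s}\asymp\frac{\sigma}{\sqrt n}.$$
Suppose also that the Lasso is consistent, in the sense that $\bar s=o(n)$ and $\mathbb E\|Z(\gamma_{\theta^*}-\gamma^*)\|^2=o(\sigma^2n)$. Then $\sqrt n\,\widehat{\rm se}/\sigma\to1$ in probability, and the CLasso has the semiparametrically efficient asymptotic covariance $\sigma^2\Omega/n$.

### 3.3 Confidence regions and tests

Since (3) covers all Borel sets, any procedure calibrated on the Gaussian law of $T$ has its nominal error probability up to $Cd/n$. This includes the ellipsoid
$$\big\{\theta:\ (\widehat\theta-\theta)^\top\Omega^{-1}(\widehat\theta-\theta)\le\widehat{\rm se}^{\,2}\chi^2_{d,1-q}\big\},$$
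the intervals $v^\top\widehat\theta\pm z_{1-q/2}\,\widehat{\rm se}\,(v^\top\Omega v)^{1/2}$, their one-sided versions, and simultaneous intervals over any family of contrasts. All of them come from one solution of (1). For a single coefficient one takes $d=1$ and obtains coverage error $C/n$.

### 3.4 Convergence of the iterative algorithm

**Theorem 5.** *Suppose Assumptions D and S hold, and let $\eta\in(0,\epsilon)$. There are $c,C,r_2>0$, depending only on $(\epsilon,L,\eta)$, such that for $d\le cn$ the following holds with probability at least $1-Ce^{-cn}$. Every run of (2) with $|\theta^1-\theta^*|_\Omega\le r_2$ satisfies*
$$\Big|\theta^{t+1}-\widehat\theta-\frac{\bar s}n(\theta^t-\widehat\theta)\Big|_\Omega\le\eta\,|\theta^t-\widehat\theta|_\Omega+Ce^{-cn/d},\qquad t\ge1 .$$
*If $\|Z\gamma^*\|^2\le L\sigma^2n$, then the run started at $\gamma^0=0$ is such a run.*

The contraction factor is thus $\bar s/n$, up to $\eta$, and the iterates reach $\widehat\theta$ to precision $Ce^{-cn/d}$. The bound in [22] is of order $s\sqrt{(\log p)/n}$. The successive steps add up to the series $\sum_j(\bar s/n)^j=n/(n-\bar s)$, which is the adjustment factor of [3].

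The estimate is two-sided. For fixed $d$, $\bar s\asymp n$ and an initial error of constant order, the number of steps needed to reach accuracy $n^{-1/2}$ is of order $\log n$.

## 4 Examples

We give simple sufficient conditions for Assumption S.

**The scale bounds.** For $d=1$, the third inequality bounds the ratio of the explained to the unexplained variance of $X$. For general $d$, it holds with probability $1-e^{-cn}$ for Gaussian designs whose covariance has bounded condition number. The second inequality follows from $\|R_{\theta^*}\|\le\|Z\gamma^*+w\|$ whenever
$$\|Z\gamma^*\|^2\le(L-1)\sigma^2n.\tag{4}$$

**Moderate dimension.** If $\operatorname{rank}Z\le(1-2\epsilon)n$, the first inequality holds for every $\gamma^*$ and every $\lambda$.

**Any dimension, dense coefficients.** Assume (4), and let $\Xi=\max_{|S|\le\lceil n/2\rceil}\|Z_S\|^2/n$. Then every $\lambda\ge2\sigma\sqrt{L\Xi/n}$ satisfies the first inequality with $\epsilon=1/8$.

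Indeed, if $s_{\theta^*}\ge n/2$, then $\lceil n/2\rceil$ columns have $|Z_j^\top R_{\theta^*}|=n\lambda$. Hence $n^3\lambda^2/2\le n\Xi\|R_{\theta^*}\|^2$, and so $\|R_{\theta^*}\|^2\ge2L\sigma^2n$. By Markov's inequality this has probability at most $1/2$. Therefore $\bar s\le3n/4$.

## 5 Proofs

### 5.1 Reduction and auxiliary lemmas

Constants $c,C$ depend only on $(\epsilon,L)$, and on $\eta$ where it appears. We may assume that $n$ is large and that $d\le c_0n$. The small constant $c_0$ is chosen last, and no other constant depends on it.

Put
$$V=\widetilde X\Omega^{1/2},\quad M=Z\alpha\Omega^{1/2},\quad\mu=Z\gamma^*/\sigma,\quad\delta=\Omega^{-1/2}(\theta-\theta^*)/\sigma,$$
and rename $w/\sigma$ as $w$. Then $(w,V)$ has i.i.d. standard normal entries.

Let $R(y)$ be the projection of $y$ onto the polyhedron $K=\{v:\|Z^\top v\|_\infty\le n\lambda/\sigma\}$, which has $0$ in its interior. Let $\Phi$ be the face whose relative interior contains $R(y)$. Write $k(y)=\dim\Phi$, and let $P(y)=P_\Phi$ be the orthogonal projection onto the direction space of $\Phi$. Then $R(y)=P_\Phi y+b_\Phi$, where $b_\Phi$ is the point of the affine hull of $\Phi$ nearest to $0$.

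The faces partition $\mathbb R^n$ into finitely many polyhedral cells. Let $\mathcal O$ be the union of their interiors, with $0$ removed. Its complement lies in finitely many hyperplanes. On $\mathcal O$ we have $\nabla R=P$ and $R\ne0$, and we write $u=R/\|R\|$.

For $\delta\in\mathbb R^d$ put $r=\|\delta\|$, $\rho=\sqrt{1+r^2}$ and
$$y_\delta=\mu+w-(M+V)\delta,\qquad F(\delta)=V^\top R(y_\delta),\qquad J=V^\top P(y_\delta)(M+V).$$
By Lasso duality [19], $R_\theta=\sigma R(y_\delta)$ and $s_\theta=n-k(y_\delta)$. Thus (1) reads $F(\delta)=0$, and $T=(k-d)\delta/\|R\|$ at the selected root. Also $\nabla F=-J$ when $y_\delta\in\mathcal O$. Let $\bar k=n-\bar s$ and $\bar R=\mathbb E\|R(y_0)\|$, and let $B(r)$ be the closed ball of radius $r$ in $\mathbb R^d$.

The following lemmas are proved in Section 5.6. In them, $g\sim\mathcal N(0,I_n)$.

**Lemma 6.** *For $\kappa>-1$, the map $y\mapsto y+\kappa R(y)$ is a bi-Lipschitz bijection with Jacobian $(1+\kappa)^{k(y)}$, and $R(y)=R\big((y+\kappa R(y))/(1+\kappa)\big)$. For any $b\in\mathbb R^n$ and $\rho>0$, with $R,k$ evaluated at $b+\rho g$,*
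$$\mathbb E\Big[(1+\kappa)^k\exp\Big(-\frac{\kappa\langle g,R\rangle}\rho-\frac{\kappa^2\|R\|^2}{2\rho^2}\Big)\Big]=1 .$$

**Lemma 7.** *Let $0\le h\le1/2$, $\|b-\mu\|\le h\sqrt n$, $1\le\rho\le1+h$ and $0\le\kappa\le h$. Evaluate $R,k,P,u$ at the solution $y$ of $y+\kappa R(y)=b+\rho g$, and put $\rho'=\rho/(1+\kappa)$.*

*(a) For every fixed $m\in\mathbb R^n$,*
$$\mathbb E\langle g,R\rangle=\rho'\,\mathbb Ek,\qquad\mathbb E[\langle g,m\rangle\|R\|]=\rho'\,\mathbb E\langle u,Pm\rangle,\qquad\mathbb E[\langle g,m\rangle k]=\mathbb E\langle g,Pm\rangle.$$

*(b) $|\mathbb Ek-\bar k|\le Chn$ and $|\mathbb E\|R\|-\bar R|\le Ch\sqrt n$.*

*(c) Each $U\in\{\sqrt n\|R\|,\langle g,R\rangle,k\}$ satisfies $\mathbb P(|U-\mathbb EU|\ge x\sqrt n)\le Ce^{-c\min(x^2,\,x\sqrt n)}$ for all $x>0$.*

A design-free variance bound for $k$ was given in [2]. By (a) and the Gaussian Poincaré inequality, $2\epsilon n\le\bar k\le\sqrt n(\bar R^2+1)^{1/2}$. Hence
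$$\tfrac32\epsilon\sqrt n\le\bar R\le\sqrt{Ln}.\tag{5}$$

For fixed $\delta$, take $g=(w-V\delta)/\rho$. Then
$$y_\delta=\mu-M\delta+\rho g,\qquad V=-g\delta^\top/\rho+G\,(I_d-\delta\delta^\top/\rho^2)^{1/2},\tag{6}$$
where $G$ is a standard Gaussian matrix independent of $g$. With $R,u,P$ evaluated at $y_\delta$, define
$$V^\circ=V-uu^\top V,\qquad w^\circ=w-uu^\top V\delta,\qquad J^\circ=V^{\circ\top}P(M+V^\circ).$$
The data $(w^\circ,V^\circ)$ give the same $y_\delta$ as $(w,V)$, and have $\delta$ as a root.

**Lemma 8.** *Almost surely $F$ has finitely many roots, and each has $y_\delta\in\mathcal O$ and $\det J\ne0$. For every Borel function $H\ge0$,*
$$\mathbb E\sum_{F(\delta)=0}H(\delta,w,V)=\int\mathbb E\Big[\frac{\rho\,e^{-r^2\langle g,u\rangle^2/2}}{(2\pi\|R\|^2)^{d/2}}\,|\det J^\circ|\,H(\delta,w^\circ,V^\circ)\Big]d\delta.\tag{7}$$

**Lemma 9.** *For each $\eta>0$ there are $r(\eta),c(\eta)>0$ with the following property. Fix $\delta\in B(r(\eta))$ and let $d\le c(\eta)n$. With probability at least $1-Ce^{-c(\eta)n}$, we have $\|V\|\le3\sqrt n$, $\|V-V^\circ\|\le\eta\sqrt n$, $\|J^\circ-\bar kI\|\le\eta n$, and*
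$$\big|\|R\|-\bar R\big|\le\eta\sqrt n,\qquad|k-\bar k|\le\eta n,\qquad\|J-\bar kI\|\le\eta n.\tag{8}$$

**Lemma 10.** *(a) Let $H$ be an indicator that vanishes unless $r\le1$ and $\|R(y_\delta)\|\ge\epsilon\sqrt n$. If $\mathbb EH(\delta,w^\circ,V^\circ)\le q$ for all $\delta$, then (7) is at most $(Cn/d)^{d/2}\sqrt q$.*

*(b) Let $r_1>0$. The expected number of roots with $r\ge r_1$, $k\ge\epsilon n$ and $\|R\|\le2\sqrt{Ln}$ is at most $C^dC'e^{-c'n}$, where $c',C'$ may also depend on $r_1$.*

### 5.2 Proof of Theorem 1 and Corollary 4

We may take $\eta\le\epsilon/20$. Let $r_*=\min\{r(\eta)/2,\ \eta/(3+\sqrt L)\}$ and $h_n=e^{-c(\eta)n/(2d)}$. Note that $h_n$ is as small as we wish when $c_0$ is small.

*Step 1: $F$ is nearly linear.* If $\|V\|\le3\sqrt n$, then $\delta\mapsto F(\delta)+\bar k\delta$ is $C_1n$-Lipschitz, where $C_1=10+3\sqrt L$. Let $\mathcal B$ be the set of $\delta\in B(2r_*)$ at which $y_\delta\notin\mathcal O$ or $\|J-\bar kI\|>\eta n$.

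By Lemma 9, $\mathbb E\operatorname{vol}\mathcal B\le Ce^{-c(\eta)n}\operatorname{vol}B(1)$. By Markov's inequality, $\operatorname{vol}\mathcal B\le(\eta/C_1)\operatorname{vol}B(h_n)$ except with probability $Ce^{-c(\eta)n/2}$. In that case the average of $F(\delta)+\bar k\delta$ over balls of radius $h_n$ has derivative of norm at most $2\eta n$ on $B(r_*)$. Averaging changes the function by at most $C_1nh_n$, so
$$\|F(\delta)-F(\delta')+\bar k(\delta-\delta')\|\le2\eta n\|\delta-\delta'\|+2C_1nh_n,\qquad\delta,\delta'\in B(r_*).\tag{9}$$

Let $\mathcal G_0$ be the event on which (9) holds together with
$$\|V\|\le3\sqrt n,\qquad\big|\|R(y_0)\|-\bar R\big|\le\eta\sqrt n,\qquad\|F(0)\|\le\eta r_*n.$$
Since $F(0)/\|R(y_0)\|\sim\mathcal N(0,I_d)$, we have $\mathbb P(\mathcal G_0^c)\le Ce^{-cn}$. On $\mathcal G_0$,
$$\langle\delta,F(\delta)\rangle\le-\epsilon nr_*^2\ \text{ on }\partial B(r_*),\qquad\big|\|R(y_\delta)\|-\bar R\big|\le2\eta\sqrt n\ \text{ on }B(r_*).$$

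*Step 2: three rare kinds of roots.* Let $\mathcal G\supset\mathcal G_0$ be the set of $(w,V)$ for which $\langle\delta,F(\delta)\rangle<0$ on $\partial B(r_*)$ and $\|R(y_\delta)\|\ge\epsilon\sqrt n$ on $B(r_*)$.

Start from $\mathcal G_0$ and change each of $w$ and $V$ by at most $\eta'\sqrt n$. On $B(r_*)$ this changes $R(y_\delta)$ by at most $2\eta'\sqrt n$ and $F$ by at most $C\eta'n$. For a small constant $\eta'$, the perturbed data therefore lie in $\mathcal G$. Put $r_1=\min\{r(\eta'),r_*/4\}$. By Lemma 9,
$$\mathbb P\big((w^\circ,V^\circ)\notin\mathcal G\big)\le Ce^{-cn}\quad\text{for every }\delta\in B(r_1).$$

Define three counts:

- $N$ counts the roots in $B(r_1)$ with $\|R\|\ge\epsilon\sqrt n$.
- $N_{\rm bad}$ counts the roots in $B(r_*)$ with $\|R\|\ge\epsilon\sqrt n$ at which (8) fails.
- $N_{\rm far}$ counts the roots described in Lemma 10(b).

For small $c_0$, the factors $(Cn/d)^{d/2}$ and $C^d$ in Lemma 10 are absorbed by the exponentials. Lemmas 9 and 10 then give
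$$\mathbb EN_{\rm bad}+\mathbb EN_{\rm far}+\mathbb E[N;\mathcal G^c]\le Ce^{-cn}.\tag{10}$$

*Step 3: counting.* On $\mathcal G$, the Brouwer degree of $-F$ on $B(r_*)$ is one. By Lemma 8 it equals the sum of $\operatorname{sign}\det J$ over the roots in this ball. Since (8) implies $\det J>0$, the number of these roots lies between $1$ and $1+2N_{\rm bad}$.

Let $\mathcal G_1=\mathcal G_0\cap\{N_{\rm bad}=N_{\rm far}=0\}$, so that $\mathbb P(\mathcal G_1^c)\le Ce^{-cn}$. On $\mathcal G_1$ there is exactly one root $\widehat\delta$ in $B(r_*)$, and it satisfies (8). It therefore has $k\ge\epsilon n$ and $\|R\|\le2\sqrt{Ln}$. Since $N_{\rm far}=0$, it lies in $B(r_1)$, and no other root has these two properties. This proves Theorem 1.

We record one more consequence. We have $N=1$ on $\mathcal G_1$, and $\mathbb EN\le1+2\,\mathbb EN_{\rm bad}+\mathbb E[N;\mathcal G^c]$. By (10),
$$\mathbb E[N;\mathcal G_1^c]=\mathbb EN-\mathbb P(\mathcal G_1)\le Ce^{-cn}.\tag{11}$$

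Finally let $d=1$. On $\mathcal G_1$ we have $F(-r_*)>0>F(r_*)$, with a single zero in between. So $\widehat\delta>0$ if and only if $F(0)>0$. The latter event has probability exactly $1/2$, which proves Corollary 4. ∎

### 5.3 Proof of Theorem 2

Take $\eta=\epsilon/20$ in Section 5.2. Because of (11), it is enough to bound a density from below.

*Step 1: the density.* Write $\varphi$ for the density of $\mathcal N(0,I_d)$ and $\phi_\rho$ for that of $\mathcal N(0,\rho^2I_n)$. For a pair $(\delta,y)$ put
$$\nu=k-d,\quad z=y-\mu+M\delta,\quad a=\langle z,u\rangle,\quad z_\perp=z-au,\quad D=\mathbb E\big[|\det J^\circ|\,\big|\,y_\delta=y\big].$$
In (7), integrate over $y=y_\delta$, and for fixed $y$ substitute $\delta=\|R\|x/\nu$. The expected number of roots counted by $N$ with $\nu>0$ and $\nu\delta/\|R\|\in A$ is then $\int_Af$, where
$$f(x)=(2\pi)^{-d/2}\int\nu^{-d}\rho D\,\phi_\rho(z)\,e^{-r^2a^2/(2\rho^2)}\,\mathbf 1\{\nu>0,\ r\le r_1,\ \|R\|\ge\epsilon\sqrt n\}\,dy.\tag{12}$$
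By (11),
$$\mathbb P(T\in A)\ge\int_Af-Ce^{-cn}.\tag{13}$$

Fix $x\neq0$ and put
$$\tau=\|x\|,\qquad m=Mx/\tau,\qquad\omega^2=(\tau^2+d)/n,\qquad\chi=|\tau^2-d|/\sqrt n.$$
In (12), $r=\tau\|R\|/\nu$ and $\rho$ depend on $y$, and $M\delta=rm$. Note that $\|m\|^2\le Ln$, $n^{-1/2}\le\omega$ and $\chi\le\omega^2\sqrt n$. We shall show that, whenever $\omega$ is at most a small constant $\omega_0$,
$$f(x)\ge\varphi(x)\big\{1-C\omega^2(1+\chi^2)\big\}.\tag{14}$$

We need the following bound, also proved in Section 5.6. Write $(k)_d=k(k-1)\cdots(k-d+1)$.

**Lemma 11.** *If $k>d$, then*
$$\frac{\rho^2D}{(k)_d}\ge1-\frac dk-\frac rk\langle z_\perp,Pm\rangle-\frac{rd}{k^2}\|z\|\|m\|.$$

*Step 2: a reference measure.* For $(\nu_0,R_0)\in[\frac32\epsilon n,n]\times[\frac54\epsilon\sqrt n,2\sqrt{Ln}]$, put
$$\kappa=\tau^2/\nu_0,\qquad r_0=\tau R_0/\nu_0,\qquad\rho_0^2=1+r_0^2 .$$
Thus $r_0=O(\omega)$ and $\kappa=O(\omega^2)$. For a new standard normal vector $g$, define $y$ by
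$$y+\kappa R(y)=\mu-r_0m+\rho_0g.\tag{15}$$

By Lemmas 6 and 7(a), the map $(\nu_0,R_0)\mapsto(\mathbb Ek-d,\mathbb E\|R\|)$ is continuous. By Lemma 7(b) with $h=C\omega$, and by (5), it sends the rectangle into itself. Brouwer's theorem gives a fixed point, which we use from now on. So $\mathbb E\nu=\nu_0$ and $\mathbb E\|R\|=R_0$. Let
$$\Delta=1+\big|\|R\|-R_0\big|+\frac{|\nu-\nu_0|+|\langle g,R\rangle-\mathbb E\langle g,R\rangle|+|\|g\|^2-n|+|\langle g,m\rangle|}{\sqrt n},$$
and let $\mathcal E=\{\Delta\le\epsilon\sqrt n/4\}$. By Lemma 7(c), $\mathbb E\Delta^4\le C$ and $\mathbb P(\mathcal E^c)\le Ce^{-cn}$. On $\mathcal E$ we have
$$\nu\ge\epsilon n,\qquad\epsilon\sqrt n\le\|R\|\le C\sqrt n,\qquad\|g\|^2\le2n,\qquad r\le C\omega\le r_1.$$
Hence the indicator in (12) equals one on $\mathcal E$.

*Step 3: change of variables.* Expanding the squares verifies the identity
$$\|z\|^2+r^2a^2=\|z+\kappa R\|^2-\frac{\rho^2\kappa^2\|R\|^2}{r^2}+r^2\Big(a-\frac{\kappa\|R\|}{r^2}\Big)^2 .$$
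Here $\kappa^2\|R\|^2/r^2=\tau^2\nu^2/\nu_0^2$ and $\kappa\|R\|/r^2=\nu^2/(\nu_0\|R\|)$. By (15),
$$z+\kappa R=\rho_0g+(r-r_0)m.\tag{16}$$
Change variables from $y$ to $g$ in (12), using Lemma 6. This gives
$$f(x)/\varphi(x)\ge\mathbb E\big[e^{\ell_1+\ell_2+\ell_3+\ell_4};\,\mathcal E\big],$$
where
$$\ell_1=\log\frac{(k)_d}{\nu^d(1+\kappa)^k}+\frac{\tau^2}2\Big(1+\frac{\nu^2}{\nu_0^2}\Big),\qquad\ell_2=-\frac{r^2}{2\rho^2}\Big(a-\frac{\nu^2}{\nu_0\|R\|}\Big)^2,$$
$$\ell_3=\log\frac{\phi_\rho(\rho_0g+(r-r_0)m)}{\phi_{\rho_0}(\rho_0g)},\qquad\ell_4=\log\frac{\rho D}{(k)_d}.$$

*Step 4: the four terms.* All estimates in this step hold on $\mathcal E$. From $r=\tau\|R\|/\nu$ we get $r-r_0=O(\omega\Delta/\sqrt n)$, and more precisely
$$r-r_0=r_0\Big(\frac{\|R\|-R_0}{R_0}-\frac{\nu-\nu_0}{\nu_0}\Big)+O\Big(\frac{\omega\Delta^2}n\Big).\tag{17}$$

For $\ell_1$, comparison of a sum with an integral gives $\log((k)_d/\nu^d)\ge k\log(k/\nu)-d$. Also $-k\log(\nu(1+\kappa)/k)\ge k-\nu(1+\kappa)=d-\nu\kappa$. Hence
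$$\ell_1\ge-\nu\kappa+\frac{\tau^2}2\Big(1+\frac{\nu^2}{\nu_0^2}\Big)=\frac{\tau^2}2\Big(1-\frac\nu{\nu_0}\Big)^2\ge0 .$$

For $\ell_2$, (16) gives $a\|R\|=\rho_0\langle g,R\rangle+(r-r_0)\langle m,R\rangle-\kappa\|R\|^2$. By Lemma 7(a),
$$\rho_0\,\mathbb E\langle g,R\rangle=\rho_0^2\,\nu_0\,\frac{\nu_0+d}{\nu_0+\tau^2}=\rho_0^2\nu_0+O(\sqrt n\chi).$$
Moreover $\kappa R_0^2=r_0^2\nu_0$. So $a\|R\|=\nu_0+O(\sqrt n(\Delta+\chi))$, and
$$a=\nu_0/R_0+O(\Delta+\chi).\tag{18}$$
Since $\nu^2/(\nu_0\|R\|)=\nu_0/R_0+O(\Delta)$, we get $\ell_2\ge-C\omega^2(\Delta^2+\chi^2)$.

For $\ell_3$, put $q=\rho_0^2/\rho^2=1+O(\omega^2\Delta/\sqrt n)$. Then
$$\ell_3=\frac n2(\log q+1-q)+\frac{\|g\|^2-n}2(1-q)-\frac{(r-r_0)^2\|m\|^2}{2\rho^2}-\frac{\rho_0}{\rho^2}(r-r_0)\langle g,m\rangle .$$
The first three terms are $O(\omega^2\Delta^2)$. For the last, use (17) and $\rho_0/\rho^2=1+O(\omega^2)$. This yields
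$$\ell_3=\frac{r_0}{\nu_0}\langle g,m\rangle(\nu-\nu_0)-\frac{r_0}{R_0}\langle g,m\rangle(\|R\|-R_0)+O(\omega^2\Delta^3).$$

For $\ell_4$, (16) gives $\|z\|\le C\sqrt n$, so $r\langle z_\perp,Pm\rangle/k=O(\omega)$. By Lemma 11, $\ell_4\ge-r\langle z_\perp,Pm\rangle/k-C\omega^2$. By (16), (17) and (18),
$$\big\|z_\perp-g+(\nu_0/R_0)u\big\|=O(\Delta+\omega^2\sqrt n),\qquad\frac rk=\frac{r_0}{\nu_0}\Big\{1+O\Big(\frac\Delta{\sqrt n}+\omega^2\Big)\Big\}.$$
Hence
$$\ell_4\ge-\frac{r_0}{\nu_0}\langle g,Pm\rangle+\frac{r_0}{R_0}\langle u,Pm\rangle-C\omega^2\Delta .$$

*Step 5: cancellation.* We have shown that $\sum_i\ell_i\ge\Lambda-C\omega^2(\Delta^3+\chi^2)$ on $\mathcal E$, where
$$\Lambda=\frac{r_0}{\nu_0}\Big\{\langle g,m\rangle(\nu-\nu_0)-\langle g,Pm\rangle\Big\}+\frac{r_0}{R_0}\Big\{\langle u,Pm\rangle-\langle g,m\rangle(\|R\|-R_0)\Big\}.$$
The variable $\Lambda$ is of order $\omega$ in $L^2$, but its mean is much smaller. By Lemma 7(a), the first brace has mean zero. The second has mean $(1-\rho_0/(1+\kappa))\,\mathbb E\langle u,Pm\rangle=O(\omega^2\sqrt n)$. Thus $\mathbb E\Lambda=O(\omega^3)$.

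By Cauchy–Schwarz, $\mathbb E[1+|\Lambda|;\mathcal E^c]\le Ce^{-cn}\le C\omega^2$. The inequality $e^\ell\ge1+\ell$ now gives (14).

*Step 6: conclusion.* When $x\sim\mathcal N(0,I_d)$, we have $\mathbb E[\omega^2(1+\chi^2)]\le Cd/n$. Markov's inequality gives $\mathbb P(\omega>\omega_0)\le Cd/n$. So (13) and (14) imply $\mathbb P(T\in A)\ge\mathbb P(\xi\in A)-Cd/n$ for every Borel set $A$. Applying this also to $A^c$ proves (3). ∎

### 5.4 Proof of Theorem 5

We use Section 5.2 with $\eta\le\epsilon/20$ and prove the bound with $5\eta$ in place of $\eta$, which suffices. Put $A=V^\top(M+V)/n$. The iteration (2) reads $\delta^{t+1}=\delta^t+A^{-1}F(\delta^t)/n$. The Gaussian matrix bounds in the proof of Lemma 9 give $\|A-I\|\le\eta$ except with probability $Ce^{-cn}$.

Work on this event and on $\mathcal G_1$, and let $e_t=\delta^t-\widehat\delta$. If $\|e_t\|\le r_*/2$, then $\delta^t\in B(r_*)$. Applying (9) with $\delta'=\widehat\delta$ gives
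$$\|e_{t+1}-(\bar s/n)e_t\|\le5\eta\|e_t\|+Ch_n.$$
Since $\bar s/n+5\eta\le1-\epsilon$ and $h_n$ is small, it follows that $\|e_{t+1}\|\le r_*/2$. Induction proves the first claim with $r_2=r_*/4$.

If $\gamma^0=0$, then $\delta^1=A^{-1}V^\top(\mu+w)/n$, and $V^\top(\mu+w)/\|\mu+w\|\sim\mathcal N(0,I_d)$. When $\|\mu\|^2\le Ln$ and $c_0$ is small, this gives $\|\delta^1\|\le r_2$ except with probability $Ce^{-cn}$. ∎

### 5.5 Proof of Proposition 3

Let $\nu=n-d$. The vector $\widehat\delta=(V^\top V)^{-1}V^\top w$ is spherical, and each coordinate has the law of $\mathcal N(0,1)/\chi_{\nu+1}$. Hence $\widehat\delta$ has the law of $\xi/\chi_{\nu+1}$. It is independent of $\|R\|\sim\chi_\nu$. So $T$ has the law of $\xi/\sqrt Q$, where $Q=\chi_\nu^2\chi_{\nu+1}^2/\nu^2$ and all factors are independent. Its density is $\varphi(x)\psi(\|x\|^2)$, with
$$\psi(v)=\mathbb E\big[Q^{d/2}e^{-v(Q-1)/2}\big].$$

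By the central limit theorem, the event $1\le\sqrt\nu(Q-1)\le2$ has probability at least $c$. On this event, $Q^{d/2}e^{-v(Q-1)/2}\ge e^{-2}$ for all $v\in I=[d,d+\sqrt d]$, because $d\le\nu$. Hence $\psi''\ge c/n$ on $I$.

Integrating second differences with step $\sqrt d/3$ gives $\int_I|\psi-1|\ge cd^{3/2}/n$. The $\chi^2_d$ density is at least $c/\sqrt d$ on $I$. The total variation distance is therefore at least $cd/n$. ∎

### 5.6 Proofs of the lemmas

**Proof of Lemma 6.** A point $v\in K$ equals $R(y)$ if and only if $y-v$ lies in the normal cone of $K$ at $v$. If $x=y+\kappa v$, then $x/(1+\kappa)-v=(y-v)/(1+\kappa)$. So $v=R(y)$ if and only if $v=R(x/(1+\kappa))$. The map therefore has the Lipschitz inverse $x\mapsto x-\kappa R(x/(1+\kappa))$. Its Jacobian is $\det(I+\kappa P)=(1+\kappa)^k$. The identity is $\int\phi_\rho(y+\kappa R-b)(1+\kappa)^k\,dy=1$. ∎

**Proof of Lemma 7.** By Lemma 6, $R=R(b/(1+\kappa)+\rho'g)$, and $k,P$ are functions of $R$. Thus $R$ is Lipschitz in $g$ with derivative $\rho'P$.

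(a) The first two identities are Gaussian integration by parts. For the third, integrate by parts in two ways:
$$\mathbb E[\langle g,m\rangle\langle g,R\rangle]=\mathbb E[\langle m,R\rangle+\rho'\langle g,Pm\rangle]=\mathbb E[\langle m,R\rangle+\rho'\langle g,m\rangle k].$$

(b) Projection is a contraction, so $\|R-R(\mu+g)\|\le h(\sqrt n+\|g\|+\|R\|)$. With Assumption S and $h\le1/2$, this gives $\mathbb E\|R\|^2\le Cn$, and then $\mathbb E\|R-R(\mu+g)\|^2\le Ch^2n$. Both claims follow, the first by way of (a).

(c) For $\|R\|$, use Gaussian concentration of Lipschitz functions. For $U=\langle g,R\rangle$, use the Maurey–Pisier inequality [15],
$$\|U-\mathbb EU\|_{L^q}\le C\sqrt q\,\big\|\|\nabla U\|\big\|_{L^q},\qquad q\ge2.$$
Since $\|\nabla U\|\le\|R\|+2\|g\|$, the right side is at most $C(\sqrt{qn}+q)$, which gives the stated tail.

For $k$ we may assume $x\le\sqrt n$. Apply Markov's inequality to the identity of Lemma 6, with scale $\rho'$ and shift parameter $\kappa'=\pm x/(2\sqrt n)$, and use $\log(1+\kappa')\ge\kappa'-\kappa'^2$. With probability at least $1-2e^{-x^2}$,
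$$|k-\langle g,R\rangle/\rho'|\le Cx\sqrt n\,(1+\|R\|^2/n).$$
Combine this with (a) and the two tail bounds already proved. ∎

**Proof of Lemma 8.** Fix a face $\Phi$. If $\dim\Phi<d$, then $0\notin\Phi$, and $V^\top$ is almost surely injective on the linear span of $\Phi$. So no root has $R\in\Phi$.

Now let $\dim\Phi\ge d$. The polynomial $\det V^\top P_\Phi(M+V)$ has the nonzero leading part $\det V^\top P_\Phi V$, so it is almost surely nonzero. The equation $V^\top(P_\Phi y_\delta+b_\Phi)=0$ then has exactly one solution $\delta$. Given $V$, the corresponding $y_\delta$ is a nondegenerate Gaussian vector on the affine space $\mathcal A=\{y:V^\top(P_\Phi y+b_\Phi)=0\}$.

A fixed hyperplane $\{y:\langle v,y\rangle+v_0=0\}$ contains $\mathcal A$ only if $(v,v_0)$ lies in the span of the $d$ vectors $(P_\Phi V_j,\,b_\Phi^\top V_j)$. These are independent nondegenerate Gaussian vectors in a fixed space. That space has dimension $\dim\Phi+1>d$ if $\Phi\ne K$, and dimension $n>d$ if $\Phi=K$. So this event has probability zero, and almost surely $y_\delta\in\mathcal O$. This proves the first claim.

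For (7), use the coordinates $(\delta,y_\delta,V)$. First let $H$ be continuous with compact support in the open set $\mathcal U=\{y\in\mathcal O,\ \det J\ne0\}$. Put $S(x)=\sum_{F(\delta)=x}H$. The area formula and Fubini's theorem give, for almost every $x$,
$$\mathbb ES(x)=\iint\|R(y)\|^{-d}\int_{\{V:\,V^\top R(y)=x\}}H\,|\det J|\,\pi_\delta(y,V)\,dV\,dy\,d\delta,$$
where $\pi_\delta$ is the joint density of $(y_\delta,V)$.

The right side is continuous in $x$. So is the left side, because each cell contributes at most one term to $S(x)$, and that term is bounded and continuous in $x$. The equality therefore holds at $x=0$. By (6), given $y_\delta$, the vector $V^\top R$ is independent of $V^\circ$ and has law
$$\mathcal N\big(-\langle g,R\rangle\delta/\rho,\ \|R\|^2(I-\delta\delta^\top/\rho^2)\big).$$
Its density at zero is the fraction in (7).

The two sides of (7) are thus equal as Radon measures on $\mathcal U$. Neither side charges the complement of $\mathcal U$; for the left side this is the first claim. ∎

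**Proof of Lemma 9.** Let $h$ be small, $r\le h$ and $d\le h^2n$. Use (6) and condition on $g$, which fixes $P$ and $u$. We use the standard bounds on Gaussian matrices [21]: for $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$. Hence, except with probability $Ce^{-ch^2n}$,
$$\|g\|,\|G\|\le2\sqrt n,\qquad\|G^\top u\|\le Ch\sqrt n,\qquad\|G^\top PG-kI\|+\|G^\top PM\|\le Chn .$$
On this event $\|V-G\|+\|V^\circ-G\|\le Ch\sqrt n$. So $J$ and $J^\circ$ are within $Chn$ of $kI$.

Lemma 7 with $\kappa=0$ gives $|k-\bar k|\le Chn$ and $|\|R\|-\bar R|\le Ch\sqrt n$, with the same exceptional probability. Take $h$ to be a small multiple of $\min(\eta,1)$. ∎

**Proof of Lemma 10.** We have $|\det J^\circ|\le\|V\|^d(\|V\|+\|M\|)^d$, so $\mathbb E(\det J^\circ)^2\le(Cn)^{2d}$.

(a) On the support of $H$, the fraction in (7) is at most $(C/n)^{d/2}$. Also $\operatorname{vol}B(1)\le(C/d)^{d/2}$. Apply Cauchy–Schwarz.

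(b) For any $\kappa\ge0$, completing the square gives
$$-\frac{r^2\langle g,u\rangle^2}2\le-\frac{\kappa\langle g,R\rangle}\rho-\frac{\kappa^2\|R\|^2}{2\rho^2}+\frac{\kappa^2\|R\|^2}{2r^2}.$$
Let $\beta>0$ and $x=r\sqrt{\epsilon n}/\beta$, and take $\kappa=\min(x,x^2)$. By Lemma 6,
$$\mathbb E\big[e^{-r^2\langle g,u\rangle^2/2};\ k\ge\epsilon n,\ \|R\|\le\beta\big]\le\exp\Big\{-\epsilon n\Big(\log(1+\kappa)-\frac{\kappa^2}{2x^2}\Big)\Big\}\le(1+x^2)^{-\epsilon n/8}.$$

Split the roots according to $\beta_j/2<\|R\|\le\beta_j$, where $\beta_j=2^{1-j}\sqrt{Ln}$ and $j\ge0$. Apply Cauchy–Schwarz in (7), and substitute $\delta=\beta_j\zeta/\sqrt{\epsilon n}$. Then $\rho\le C(1+\|\zeta\|^2)^{1/2}$. With $x_j=2^{j-1}r_1\sqrt{\epsilon/L}$, the expected count is at most
$$\sum_{j\ge0}(C\sqrt n)^d\int_{\|\zeta\|\ge x_j}(1+\|\zeta\|^2)^{1/2-\epsilon n/16}\,d\zeta\le C^d\sum_{j\ge0}(1+x_j^2)^{-\epsilon n/32}\le C^dC'e^{-c'n}.$$
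The first inequality uses
$$\int(1+\|\zeta\|^2)^{-v}d\zeta=\pi^{d/2}\,\frac{\Gamma(v-d/2)}{\Gamma(v)}\le(C/v)^{d/2}$$
with $v=\epsilon n/32-1/2\ge d+2$. ∎

**Proof of Lemma 11.** Condition on $y_\delta=y$, and rotate $\mathbb R^d$ so that $\delta/r$ is the first basis vector. The first column of $M$ is then $m$. By (6), the columns of $V^\circ$ are
$$v_1=-r\rho^{-2}z_\perp+\rho^{-1}\zeta_1,\qquad v_j=\zeta_j\quad(j\ge2),$$
where the $\zeta_j$ are i.i.d. $\mathcal N(0,I-uu^\top)$.

Choose an orthonormal basis of the range of $P$ that diagonalizes $Q=P(I-uu^\top)P$. The eigenvalues $q_1,\dots,q_k$ lie in $[0,1]$, and at most one differs from $1$.

Expand $\det J^\circ$ by the Cauchy–Binet formula in this basis. A term is indexed by two injections $\pi,\pi'$ from $\{1,\dots,d\}$ to $\{1,\dots,k\}$ with the same image. The columns are independent, so the term has mean zero unless $\pi(j)=\pi'(j)$ for all $j\ge2$. This forces $\pi=\pi'$. Hence
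$$\mathbb E\det J^\circ=(k-1)_{d-1}\,\mathbb E\big[v_1^\top W(v_1+m)\big].$$
Here $W$ vanishes on the kernel of $P$ and is diagonal in the chosen basis. Its $i$th entry is the average of $\prod_{j\ge2}q_{\pi(j)}$ over the injections with $\pi(1)=i$.

These entries lie in $[1-\frac{d-1}{k-1},1]$. Therefore $W\succeq0$, $\|W-P\|\le d/k$ and $\operatorname{tr}(WQ)\ge k-d$. It follows that
$$\rho^2\,\mathbb E[v_1^\top W(v_1+m)]\ge\operatorname{tr}(WQ)-rz_\perp^\top Wm\ge k-d-r\langle z_\perp,Pm\rangle-\frac{rd}k\|z\|\|m\|.$$
Finally, $D\ge\mathbb E\det J^\circ$ and $(k)_d=k\,(k-1)_{d-1}$. ∎

## 6 Discussion

Under Assumptions D and S, the fully iterated correction has a normal approximation of the same order as least squares, whether or not the nuisance fit is consistent. The proofs use $Z\gamma^*$ only as a fixed vector and $Z\alpha$ only as a known matrix. The results therefore also hold in a partially linear model, with the Lasso as a working fit.

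Knowledge of the conditional law of $X$ is the main restriction. Suppose $(\alpha,\Omega)$ are replaced by estimates from independent data that satisfy Assumption S. Then (3) increases by at most the total variation distance between the true and the fitted law of $X$ given $Z$. This is useful only with a large auxiliary sample.

Several questions remain open. We have not treated a data-dependent $\lambda$. We also have not treated non-Gaussian $\widetilde X$, for which stability results for a one-step estimator are given in [12]. Finally, Theorem 1 shows that the CLasso remains well posed when $d$ is a small multiple of $n$. It does not determine the largest such multiple, or the limiting law of $T$ in that regime.
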